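\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,float}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}
\def\sac{\sigma_{\mathrm{ac}}}
\def\In{\mathrm{In}}
\def\Out{\mathrm{Out}}

\title{A Kesten--Stigum Threshold for Acyclic Subnetworks\\ in Independent Cascade Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much influence survives when a sparse random network is replaced by its best acyclic subnetwork. Let $b$ be the branching number of the network, so that large cascades appear at transmission probability $p=1/b$. For Erd\H{o}s--R\'enyi and random regular graphs, we show that acyclic subnetworks have a second threshold, at $p=1/\sqrt b$. Between the two, the best acyclic subnetwork has influence $n^{\log_b(pb)+o(1)}$, and ordering the nodes by distance from the seed attains this exponent. Above the second threshold, a different order, computable in linear time, has influence of order $n$. The optimal exponent thus jumps from $1/2$ to $1$. The result extends to power-law degrees with exponent $\tau>3$, where the threshold is $b^{-(\tau-1)/(2\tau-4)}$.
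\end{abstract}

\section{Introduction}
In the independent cascade model, an infection starts from a seed and crosses each edge with some probability. The expected number of infected nodes is the \emph{influence}. A common way to bound it from below is to delete edges until the network can be processed in a single pass. One may keep only the most likely paths~\cite{wang,khim}. Abbe, Kulkarni and Lee~\cite{akl} keep more: they sort the nodes by distance from the seed and retain every edge that points forward. Their bound NB-LB is a recursion on this \emph{min-distance directed acyclic subnetwork} (MDAS).

Any other order of the nodes also gives an acyclic subnetwork and a valid bound. This raises two questions. Is distance from the seed the right order? And how much influence is lost under the best order, however accurately the subnetwork is then evaluated?

We have not found these questions in the literature. Infection probabilities can be approximated in randomized polynomial time, in acyclic networks~\cite{fg} and, by recent work, in all networks~\cite{ffg}, but those results do not compare a network with its acyclic subnetworks. Reachability in ordered random graphs has been studied when the order is independent of the edges. In that setting a linear reachable set requires average degree about $\log n$~\cite{pt,hm}, and the same scale arises for randomly ordered edges~\cite{bkl}. Here the average degree is bounded and the order may depend on the graph.

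In this paper, we answer both questions for random graphs with given degrees. There is a threshold $p_*$, strictly above the percolation threshold $1/b$. Below $p_*$, no order improves on the MDAS by a power of $n$. Above $p_*$, an order that alternately spreads and collects the infection has linear influence. For light-tailed degrees the condition $p>p_*$ reads $p^2b>1$. This is the Kesten--Stigum condition~\cite{ks}, which also governs the nonbacktracking spectrum in community detection~\cite{blm} and $L^2$ boundedness for percolation on a regular tree~\cite{hutch}. Power-law degrees lower the threshold.

The closest earlier results concern our upper bound. Building on Kahale~\cite{kahale}, Hsieh et al.~\cite{hmmp} show that small subgraphs of nearly Ramanujan $d$-regular graphs have nonbacktracking spectral radius at most about $\sqrt{d-1}$. We need a bound of this kind for unbounded degrees, where hubs change the answer, and we obtain it by counting. The count adapts Haagerup's device of splitting a path in a tree into an ascent and a descent~\cite{haagerup}.

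\section{Background}
We first define the quantity to be studied and the random networks. Throughout, $G=(V,E)$ is an undirected graph with $n$ nodes and $m$ edges, each edge is \emph{open} independently with a fixed probability $p\in(0,1)$, and paths do not repeat nodes.

\begin{definition}[Acyclic Influence]
Let $\pi$ be a linear order on $V$. A path is \emph{increasing} if its nodes appear in the order $\pi$. For a seed $s$, let
\[
\sigma_\pi(s)=\sum_{v\in V}\prob(\text{some increasing path from $s$ to $v$ is open}),\qquad \sac(s)=\max_\pi\sigma_\pi(s),
\]
where the probability is over the edge states only. A \emph{min-distance order} is one along which the distance from $s$ is nondecreasing.
\end{definition}

Every directed acyclic subnetwork has a topological order, so $\sac(s)$ is the largest influence of any such subnetwork. The min-distance orders give the MDAS of~\cite{akl}.

\begin{definition}[Random Network with Exponent $\tau$]\label{def:model}
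Let $\tau\in(3,\infty]$. For each $n$, let $(d_v)_{v\in V}$ be a degree sequence. Assume that the empirical degree distribution converges to the law of a random variable $D$, and that:
\begin{itemize}
\item[(A1)] $\frac1n\sum_v d_v^r$ is bounded for every $0<r<\tau-1$, and $b:=\E[D(D-1)]/\E D>1$.
\item[(A2)] If $\tau<\infty$, then for every $r>\tau-1$ there are $a,c>0$ such that, for large $n$ and all $1\le x\le n^a$, at least $cnx^{-r}$ nodes have degree at least $x$.
\end{itemize}
The graph $G$ is uniform among the simple graphs with these degrees, and the seed $s$ is uniform in its largest component.
\end{definition}

Random $d$-regular graphs have $\tau=\infty$ and $b=d-1$. By conditioning on the degrees, the definition also covers $G(n,b/n)$, with $\tau=\infty$, and independent degrees with $\prob(D\ge x)=x^{1-\tau+o(1)}$. In these networks a linear-size open cluster appears at $p=1/b$~\cite{jansonperc}.

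The proofs use the \emph{configuration model}, in which node $v$ has $d_v$ half-edges, the $2m$ half-edges are paired uniformly, and $s$ is uniform in $V$. Under (A1), the result is simple with probability bounded away from zero~\cite{janson}, and its largest component has at least $cn$ nodes with high probability (w.h.p.)~\cite{br}. Hence, for every event $\mathcal E$,
\begin{equation}\label{eq:transfer}
\prob(\mathcal E)\le C\,\prob_{\mathrm{conf}}(\mathcal E,\ G\text{ is simple},\ s\text{ is in the largest component})+o(1).
\end{equation}
We write $c,C$ for positive constants independent of $n$. We also use the following first moment bound. For node weights $\psi_v\ge0$ and $1\le k<m$,
\begin{equation}\label{eq:first}
\E_{\mathrm{conf}}\sum_{\text{paths }\gamma\text{ of length }k}\ \prod_{v\in\gamma}\psi_v\ \le\ \frac{\big(\sum_v d_v\psi_v\big)^2\big(\sum_v d_v(d_v-1)\psi_v\big)^{k-1}}{(2m-2k)^k}.
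\end{equation}
It follows by listing the half-edges of the path.

\section{The threshold for acyclic subnetworks}
In this section, we state the main result, prove the upper bound, and then construct an order that gives the lower bound. Define
\[
\kappa=\log_b(1/p),\qquad \kappa_*=\frac12+\frac1{2(\tau-2)},\qquad p_*=b^{-\kappa_*},
\]
with $\kappa_*=1/2$ when $\tau=\infty$. We write $X=n^{x+o(1)}$ if, for every $\eps>0$, w.h.p.\ $n^{x-\eps}\le X\le n^{x+\eps}$.

\begin{thm}\label{thm:main}
Consider a random network with exponent $\tau\in(3,\infty]$.
\begin{itemize}
\item[(i)] If $1/b\le p<p_*$, then $\sac(s)=n^{1-\kappa+o(1)}$, and every min-distance order attains this exponent.
\item[(ii)] If $p>p_*$, then for every $\eps>0$ there is $c>0$ such that $\sac(s)\ge cn$ with probability at least $1-\eps$ for large $n$. An order with this guarantee can be found in time $O(|V|+|E|)$.
\end{itemize}
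\end{thm}

As $p$ increases to $p_*$, the exponent in (i) tends to $1-\kappa_*\le1/2$. The transition is therefore discontinuous for every $\tau$.

\subsection{Upper bound for all orders}
We cut the order into a bounded number of intervals. An increasing path passes through each interval at most once, and each interval spans a graph that is almost a forest. The first lemma is the standard estimate behind the latter fact.

\begin{lemma}\label{lem:sparse}
(a) For every $\delta\in(0,1)$ there is $M$ such that w.h.p.\ every set $S$ of at most $\lceil n/M\rceil$ nodes spans at most $(1+\delta)|S|$ edges.

(b) There is $c_0>0$ such that w.h.p.\ every set $S$ of at most $c_0\log n$ nodes spans at most $|S|$ edges.
\end{lemma}

\begin{proof}
Take $\delta=0$ for (b), and fix $r\in(2,\tau-1)$. Let $S$ be a minimal violating set, of size $i$, and keep exactly $f=\lfloor(1+\delta)i\rfloor+1\le2i$ of its edges. By minimality, every node of $S$ has degree at least two in this subgraph.

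We specify the subgraph by $S$, two half-edges at each node, $x=2(f-i)$ further half-edges, and a pairing. The first two choices can be made in at most $(\sum_vd_v^2)^i/i!\le(Cn/i)^i$ ways. By H\"older's inequality $S$ has at most $Ci(n/i)^{1/r}$ half-edges, so the third can be made in at most $C^i(n/i)^{x/r}$ ways. There are at most $f^f$ pairings, and each is present with probability at most $m^{-f}$ when $2f\le m$. The expected number of such subgraphs is thus at most
\[
C^i(i/n)^{(f-i)(1-2/r)}.
\]
Since $f-i\ge\max(1,\delta i)$, the sum over the stated range of $i$ tends to zero if $M$ is large, or if $c_0$ is small, respectively.
\end{proof}

Next, we show that a short path in such a graph has a first part that is nearly determined by its start and a second part that is nearly determined by its end.

\begin{lemma}\label{lem:funnel}
Let $\Delta$ be a positive integer and $\delta=1/(10\Delta)$. Suppose that every node set $S$ of a simple graph $H$ spans at most $(1+\delta)|S|$ edges. Then $H$ has a family of directed paths, called \emph{funnels}, whose reversals are called \emph{fans}, such that:
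\begin{itemize}
\item[(a)] for each $j\le\Delta$, at most three funnels of length $j$ start at any given node;
\item[(b)] every path of length at most $\Delta$ is a funnel followed by a fan, where either may be absent.
\end{itemize}
\end{lemma}

\begin{proof}
By the fractional form of Hakimi's orientation theorem~\cite{hakimi}, a consequence of max-flow min-cut, there are weights $\alpha(x,y)\ge0$ on the directed edges with $\alpha(x,y)+\alpha(y,x)=1$ and $\sum_y\alpha(x,y)\le1+\delta$. Consequently, for every directed edge $(x,y)$,
\begin{equation}\label{eq:alpha}
\sum_{z\ne x}\alpha(y,z)\le\alpha(x,y)+\delta.
\end{equation}
Call a path a funnel if all its edges have weight at least $2/5$.

Let $\mu_j$ be the total weight of the last edges of the funnels of length $j$ from a given node. Then $\mu_1\le1+\delta$, and \eqref{eq:alpha} gives $\mu_{j+1}\le(1+\frac52\delta)\mu_j$. For $j\le\Delta$, the number of these funnels is therefore at most $\frac52\mu_j\le\frac52e^{1/4}<4$.

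For (b), cut the path after its last edge of weight at least $1/2$, or at its start if there is none. By \eqref{eq:alpha}, the weight rises by at most $\delta$ per step, so all earlier edges have weight at least $1/2-\Delta\delta=2/5$. All later edges have weight above $1/2$ when reversed.
\end{proof}

Irregular degrees need further control. Given $\Delta$, call a node a \emph{hub} if its degree exceeds $\Delta$, and let $G_\Delta$ be $G$ with the hubs removed. Let $\Pi_\Delta(\gamma)$ be the product of the degrees of the hubs on a path $\gamma$. Given also $B>b$, define
\[
W(v)=\sum_{j=1}^{\Delta}B^{-j}\,\#\{\text{paths of length $j$ from $v$ in }G_\Delta\},
\]
so that $W(v)=0$ for hubs.

\begin{lemma}\label{lem:growth}
Fix $A>0$ and $B>b$. For every sufficiently large $\Delta$, w.h.p.\ every path $\gamma$ of $G$ of length at most $A\log n$ satisfies $\sum_{v\in\gamma}W(v)\le\Delta^3\log n$.
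\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $\Delta$. By cutting $\gamma$ into boundedly many parts, it suffices to prove the bound $C\Delta^2\log n$ for paths with at most $\frac12c_0\log n$ nodes. By \eqref{eq:first}, the expected number of such paths is at most $n^C$.

Condition on one of them being present, and explore $G_\Delta$ breadth-first from its non-hub nodes for $\Delta$ rounds. Let $Y_0$ count the unrevealed half-edges at these nodes. Let $Y_j$ be the sum of $d_v-1$ over the non-hub nodes $v$ found in round $j$. Only $O(\log n)$ half-edges are revealed in all. Hence each of the at most $Y_{j-1}$ pairings of round $j$ adds to $Y_j$ an amount $\xi\in[0,\Delta]$ of conditional mean at most $b+o(1)$.

Choose $x_0>0$ with $b(e^{x_0}-1)/x_0<B$. By convexity, $e^{x\xi}$ has conditional mean at most $e^{Bx}$ for $0\le x\le x_0/\Delta$. Iterating over the rounds,
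\[
\E\exp\big(x_0Y_j/(\Delta B^j)\big)\le\exp(x_0Y_0/\Delta)\le n^C.
\]
By Markov's inequality and a union bound, w.h.p.\ $Y_j\le C\Delta B^j\log n$ for all these paths and all $j\le\Delta$. So at most $C\Delta B^j\log n$ nodes lie within distance $j$ of $\gamma$ in $G_\Delta$.

It remains to show that each node $u$ has at most $16$ paths of length $j$ to $\gamma$. Suppose it has $17$, and let $H$ be their union with $\gamma$. By Lemma~\ref{lem:sparse}(b), $\sum_v(\deg_Hv-2)\le0$. Only $u$ and the ends of $\gamma$ can have degree one in $H$, so $\sum_v(\deg_Hv-2)_+\le3$. The nonbacktracking random walk from $u$ in $H$ then follows each of the $17$ paths with probability at least $1/(2\cdot2^3)$, which is impossible.
\end{proof}

We now count increasing paths twice, once from each end.

\begin{lemma}\label{lem:count}
Fix $A,\eps>0$. For every sufficiently large $\Delta$, the following holds w.h.p.\ for all orders $\pi$, all $S\subseteq V$, all $k\le A\log n$, and all $\nu\ge0$ and $P\ge1$. The number of increasing paths of length $k$ that start in $S$, contain at most $\nu$ hubs, and have $\Pi_\Delta\le P$ is at most
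\[
n^{\eps}\,\Delta^{36\nu}\,P\,\sqrt{|S|\,n\,b^k}.
\]
\end{lemma}

\begin{proof}
Take $M$ from Lemma~\ref{lem:sparse}(a) with $\delta=1/(10\Delta)$. Cut $\pi$ into $M$ intervals of size at most $\lceil n/M\rceil$, and apply Lemma~\ref{lem:funnel} to the subgraph of $G_\Delta$ spanned by each interval.

Call an edge \emph{special} if it meets a hub or joins two intervals. A path being counted has at most $2\nu+M-1$ special edges. The rest of it can be cut into at most $k/\Delta+2\nu+M$ blocks of length at most $\Delta$, each within one interval. The path is therefore a concatenation of at most
\[
q=2k/\Delta+6\nu+3M
\]
pieces, each a special edge, a funnel or a fan. Its \emph{profile} is the list of the types and lengths of its pieces. There are at most $(2\Delta+2)^q\le\Delta^{2q}$ profiles.

Fix a profile in which the fans have total length $k^+$ and the funnels have total length $k^-$. Build the path forward, choosing its start in $S$ and then each piece uniformly among the available ones. From a node $x$ there are at most $3$ choices for a funnel and at most $d_x$ for a special edge. For a fan of length $j$ there are at most
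\[
W(x)B^j\le\Delta^4e^{W(x)/\Delta^4}B^j.
\]
By Lemma~\ref{lem:growth}, the product of these numbers along any path being counted is at most $QB^{k^+}$, where $Q=\Delta^{4q}n^{1/\Delta}P$. Each such path is thus produced with probability at least $1/(|S|QB^{k^+})$, so there are at most $|S|QB^{k^+}$ of them.

Building the path backward exchanges fans and funnels and gives the bound $nQB^{k^-}$. As $k^++k^-\le k$, the geometric mean of the two bounds is at most $Q\sqrt{|S|nB^k}$. Summing over the profiles gives
\[
\Delta^{18M}\Delta^{12k/\Delta}n^{1/\Delta}(B/b)^{k/2}\cdot\Delta^{36\nu}P\sqrt{|S|nb^k}.
\]
The first four factors have product at most $n^\eps$ if we take $B$ close to $b$, then $\Delta$ large, then $n$ large.
\end{proof}

Lemma~\ref{lem:count} is weak for paths through large hubs, but such paths are rare whatever the order. Balancing these two facts produces $\kappa_*$. Let $T_k(S)$ be the number of increasing paths of length $k$ that start in $S$.

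\begin{lemma}\label{lem:paths}
Fix $\lambda\in(\kappa_*,1)$ and $A,\eps>0$. W.h.p., for all orders, all $k\le A\log n$, and both $S=\{s\}$ and $S=V$,
\[
T_k(S)\le Cn^{\eps}|S|^{\lambda}n^{1-\lambda}b^{\lambda k}.
\]
\end{lemma}

\begin{proof}
The condition $\lambda>\kappa_*$ says that $(2-2\lambda)/(2\lambda-1)<\tau-3$. Choose an integer $J$ so large that
\[
a=1+72/J\quad\text{and}\quad t=a\,\frac{2-2\lambda}{2\lambda-1}\quad\text{satisfy}\quad t<\tau-3.
\]
Let $\Delta_0$ be large, $\Delta_i=\Delta_0^{J^i}$, and $\Pi=\Pi_{\Delta_0}$. Put $X=\sqrt{|S|nb^k}$ and $Y=|S|b^k$, and let $P>0$.

First consider paths with $\Pi>P$. Apply \eqref{eq:first} with $\psi_v=d_v^t$ if $d_v>\Delta_0$, and $\psi_v=1$ otherwise. Since $2+t<\tau-1$, (A1) shows that $\sum_vd_v(d_v-1)\psi_v/2m$ is as close to $b$ as we wish when $\Delta_0$ and $n$ are large. Recall that $s$ is uniform in the configuration model. By Markov's inequality, w.h.p.\ the sum of $\Pi^t$ over all paths of length $k$ from $S$ is at most $n^\eps Y$, for every $k\le A\log n$ and both choices of $S$. Hence at most $n^\eps P^{-t}Y$ of these paths have $\Pi>P$.

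Next consider a path with $\Pi\le P$. For some $0\le i<J$, its degrees in $(\Delta_i,\Delta_{i+1}]$ have product at most $P^{1/J}$. Its degrees above $\Delta_{i+1}=\Delta_i^J$ have product at most $P$. The number $\nu$ of its degrees above $\Delta_i$ therefore satisfies $\Delta_i^\nu\le P^{2/J}$. Applying Lemma~\ref{lem:count} with each $\Delta_i$, at most $Jn^\eps P^aX$ increasing paths have $\Pi\le P$.

Finally, take $P=(Y/X)^{1/(a+t)}$. Then
\[
P^aX=P^{-t}Y=X^{2-2\lambda}Y^{2\lambda-1}=|S|^\lambda n^{1-\lambda}b^{\lambda k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(i)]
Fix $\lambda\in(\kappa_*,\kappa)$ and $\eps\in(0,1)$, and let $\ell=\lceil2\log_bn/(\kappa-\lambda)\rceil$. By Lemma~\ref{lem:paths}, w.h.p.\ every order has $p^\ell T_\ell(V)\le Cn^{\eps-1}\le1/2$. Cutting a long path into parts gives $T_{k+i\ell}(\{s\})\le T_k(\{s\})T_\ell(V)^i$. Thus
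\[
\sigma_\pi(s)\le\sum_{k\ge0}p^kT_k(\{s\})\le2\sum_{k<\ell}p^kT_k(\{s\})\le Cn^{1-\lambda+\eps}
\]
for every $\pi$. Now let $\lambda\uparrow\kappa$ and $\eps\downarrow0$.
\end{proof}

\subsection{Algorithm for the relay order}
The construction is motivated by the following rough calculation, which the proof does not use. When an infection moves away from the roots of a forest, the infected fraction of a level is multiplied by $p$ at each step. When it moves toward the roots, the fraction is multiplied by about $pb$, as long as it is small. Call a node a \emph{relay} if it is the root of $w$ trees directed toward it and $w$ trees directed away from it, all of height $k$. A passage through a family of relays multiplies the infected fraction by about $w(p^2b)^k$.

To pass the infection on to the next family, the leaves must occupy a sizable part of the graph. Nodes of degree at least $w$ hold a fraction of about $w^{2-\tau}$ of the half-edges, which allows $w\approx b^{k/(\tau-2)}$. The resulting factor exceeds one exactly when $p>p_*$. We use one family for each height $k$ in a long range.

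\medskip\noindent{\bf Parameters:} Fix $1<\beta<b<b_+<B$. Fix $\theta$ with either $\theta=0$ or $0<\theta<1/(\tau-2)$; in both cases $\theta<1$. Choose a new constant $\Delta$ such that
\[
b_\Delta:=\E[D(D-1)\mathbf 1_{D\le\Delta}]/\E D>\beta.
\]
We then choose $\eta>0$ small, then integers $N$ and $k_0$ large, and then an integer $\rho$ large. Unless stated otherwise, constants do not depend on $N$, $k_0$, $\rho$ or the index $k$. Set
\[
K=\lfloor\log_B(\eta n/N)\rfloor,\quad k_1=\lceil K^{2/3}\rceil,\quad w_k=\lfloor B^{\theta k}\rfloor,\quad u_k=\lfloor\eta nB^{-(1+\theta)k}\rfloor.
\]
For $k\le k_1$ we have $w_k=n^{o(1)}$ and $u_k=n^{1-o(1)}$.

Revealing an edge reveals both of its half-edges, which are each other's \emph{partners}. To run the algorithm on a simple graph, number the edges at each node uniformly at random. This gives the configuration model conditioned on simplicity. If the algorithm fails, it outputs any order.

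\begin{algorithm}[H]
\caption{Relay Order}\label{alg}
\begin{enumerate}
\item Reveal all edges with an end at distance less than $\rho$ from $s$, and let $\Lambda$ be the set of nodes reached. Fail if $\Lambda$ has total degree above $\log n$ or has fewer than $N$ unrevealed half-edges. Otherwise let $L_K$ consist of $N$ of them.
\item For $k=k_1,\dots,k_0$, choose disjoint sets $R_k\subseteq V\setminus\Lambda$ of $u_k$ nodes of degree at least $2w_k$. At each node of $R_k$, label $w_k$ half-edges \emph{in} and another $w_k$ \emph{out}. These choices use only $\Lambda$ and the degrees. Mark $\Lambda$ and all $R_k$ as \emph{touched}.
\item For $k=K,\dots,1$:
\begin{enumerate}
\item Reveal the partners of $L_k$. Let $V_{k-1}$ be the set of untouched nodes of degree at most $\Delta$ that hold exactly one partner. Then mark all nodes holding a partner as touched.
\item For $v\in V_{k-1}$, let $\phi_k(v)\in L_k$ be the half-edge paired with $v$. The unrevealed half-edges of $v$ are the \emph{children} of $\phi_k(v)$. Let $L'_{k-1}$ be the set of all these children.
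\item Let $L_{k-1}$ consist of $L'_{k-1}$ and the labeled half-edges of the \emph{relays of height $k-1$}. These relays are the nodes of $R_{k-1}$, if it is defined, that have no revealed labeled half-edge.
\end{enumerate}
\item A node $v\in V_j$ has \emph{height} $j$, and it \emph{descends} from $\phi_{j+1}(v)$ and from the ancestors of that half-edge. Output the following order.
\begin{enumerate}
\item $\Lambda$ by distance from $s$, then the descendants of $L_K$ by decreasing height.
\item For $k=k_1,\dots,k_0$: the descendants of the in half-edges of the relays of height $k$, by increasing height; these relays; and the descendants of their out half-edges, by decreasing height.
\item All remaining nodes.
\end{enumerate}
\end{enumerate}
\end{algorithm}

Step 2 is possible for small $\eta$. Indeed, $\sum_{j\ge k}u_j\le C\eta nB^{-(1+\theta)k}$, while at least $cnB^{-(1+\theta)k}$ nodes have degree at least $2w_k$, with $c$ and $C$ independent of $\eta$. For $\theta=0$ this holds because $b>1$. For $\theta>0$ it is (A2) with $r=(1+\theta)/\theta$.

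\medskip\noindent{\bf Computational complexity:} Each edge is revealed at most once, and Steps 2 and 4 are bucket sorts. The running time is $O(|V|+|E|)$.

\subsection{Lower bound from the relay order}
We analyze Algorithm~\ref{alg} in the configuration model.

\begin{lemma}\label{lem:explore}
Fix a sufficiently small $\eta$, and let $\eps>0$. If $N,k_0$ and then $\rho$ are large, the following holds with probability at least $1-\eps-o(1)$. Either $s$ is outside the largest component, or Step 1 succeeds and
\begin{itemize}
\item[(a)] $\beta|L_k|\le|L'_{k-1}|\le b_+|L_k|$ for $1\le k\le K$;
\item[(b)] there are at least $u_k/2$ relays of height $k$ for $k_0\le k\le k_1$.
\end{itemize}
\end{lemma}

\begin{proof}
The neighborhood of $s$ converges in law to a branching process whose offspring mean after the first generation is $b>1$~\cite[Chapter 4]{hofstad}. Its generation $\rho+1$ has size in $[1,N-1]$ with probability tending to zero as $\rho\to\infty$. The total degree of $\Lambda$ is bounded in probability. If $\Lambda$ has no unrevealed half-edge, then it is the whole component of $s$, and w.h.p.\ not the largest one. This deals with Step 1.

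Stop the exploration at the first violation of (a). Until then, induction gives
\begin{equation}\label{eq:size}
N\beta^{K-k}\le|L_k|\le\frac{2}{1-b_+/B}\,\eta nB^{-k}.
\end{equation}
So only $O(\eta n)$ nodes are touched and $O(\eta n)$ half-edges are revealed. Given the past, the unrevealed half-edges are paired uniformly. An untouched node of degree $d\le\Delta$ thus holds exactly one partner of $L_k$ with probability $(1+O(\eta))d|L_k|/2m$. Hence $|L'_{k-1}|$ has conditional mean $(b_\Delta+O(\eta)+o(1))|L_k|$, where $\beta<b_\Delta<b_+$.

Switching two pairs changes $|L'_{k-1}|$ by at most $4\Delta$. Revealing the at most $|L_k|$ pairs one at a time therefore gives a martingale with increments at most $4\Delta$, by the usual switching argument~\cite{wormald}. By Azuma's inequality, (a) fails at step $k$ with probability at most $2e^{-c|L_k|}$. By \eqref{eq:size}, the sum over $k$ is small when $N$ is large.

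A given labeled half-edge of $R_k$ is revealed in a step $j>k$ with conditional probability at most $|L_j|/m$. By \eqref{eq:size}, a node of $R_k$ fails to become a relay with probability at most $Cw_kB^{-k}\le CB^{-(1-\theta)k}$. By Markov's inequality, (b) fails at height $k$ with probability at most twice this. The sum over $k\ge k_0$ is small when $k_0$ is large.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(i)]
Take $\theta=0$. Under Lemma~\ref{lem:explore}(a), $|V_0|\ge\beta^K/\Delta$, and $V_0$ lies within distance $K+\rho$ of $s$. Shortest paths from $s$ are increasing in every min-distance order $\pi$. Hence
\[
\sigma_\pi(s)\ge p^{K+\rho}\beta^K/\Delta=\Omega\big(n^{\log_B(p\beta)}\big).
\]
Since $\eps$ is arbitrary and $\beta,B$ may be taken close to $b$, \eqref{eq:transfer} gives the claim. This argument does not use $p<p_*$.
\end{proof}

From now on let $p>p_*$. Since $p^2b^{1+1/(\tau-2)}=(p/p_*)^2$, we can choose $\beta$, $B$ and $\theta$ so that
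\begin{equation}\label{eq:gain}
g^3:=p^2\beta^2B^{\theta-1}>1.
\end{equation}
In particular, $p\beta>1$.

The \emph{record} consists of the outcomes of Steps 1 and 2 and, for each $k$, the \emph{set} of partners of $L_k$ that lie outside $L_k$. It determines the sets $L_k$, $L'_k$, $V_k$ and the relays. We condition on a record that satisfies (a) and (b) of Lemma~\ref{lem:explore}.

For $k\ge1$, relabeling the half-edges of $L_k$ by a permutation preserves the record and every $\phi_j$ with $j\ne k$, and it composes $\phi_k$ with that permutation. Therefore, given the record, the maps $\phi_k:V_{k-1}\to L_k$ are independent uniform injections.

Set $Z_h=1$ for $h\in L_0$. For $h\in L_k$ with $k\ge1$, let $Z_h$ be the sum of $Z$ over the children of $h$ if the edge of $h$ is open, and let $Z_h=0$ otherwise. In other words, $Z_h$ counts the half-edges of $L_0$ that descend from $h$ along open edges. Put $\beta_k=|L'_{k-1}|/|L_k|$ and $z_k=\prod_{j=1}^kp\beta_j\ge(p\beta)^k$.

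\begin{lemma}\label{lem:moments}
The variables $(Z_h)_{h\in L_k}$ are exchangeable. For distinct $h,h'\in L_k$,
\[
\E Z_h=z_k,\qquad\E[Z_hZ_{h'}]\le z_k^2,\qquad\E Z_h^2\le C_1z_k^2,
\]
where $C_1=\max(1,\Delta/(p\beta-1))$.
\end{lemma}

\begin{proof}
Exchangeability follows from the uniformity of $\phi_k$. We prove the moment bounds by induction, the case $k=0$ being trivial. The numbers $c_h$ of children are exchangeable, have a fixed sum, and are at most $\Delta$. Thus $\E c_h=\beta_k$, $\E[c_hc_{h'}]\le\beta_k^2$ and $\E[c_h(c_h-1)]\le\Delta\beta_k$.

Distinct half-edges with children lie on distinct edges. The states of these edges and the map $\phi_k$ are independent of the values of $Z$ on $L_{k-1}$. The first two claims follow. Moreover,
\[
\E Z_h^2\le p\beta_k(C_1+\Delta)z_{k-1}^2\le\frac{C_1+\Delta}{p\beta}\,z_k^2\le C_1z_k^2.\qedhere
\]
\end{proof}

For a relay $v$, let $\In(v)\subseteq L_0$ be the set of half-edges counted by $Z$ at the in half-edges of $v$, and define $\Out(v)$ likewise. Let $\Out(s)$ be the set counted by $Z$ on $L_K$. All these sets are disjoint.

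\begin{lemma}\label{lem:good}
There are constants $c_1,c_2>0$ such that, with
\[
a_k=\lfloor c_1k^{-4}u_k\rfloor,\qquad y_k=c_2k^{-2}B^{\theta k}(p\beta)^k,
\]
the following holds with probability at least $1-4C_1/N-\sum_{k\ge k_0}k^{-2}-o(1)$. We have $|\Out(s)|\ge y_{k_1+1}$, and for each $k_0\le k\le k_1$ there is a set $U_k$ of exactly $2a_k$ relays of height $k$ with $|\In(v)|,|\Out(v)|\ge y_k$ for all $v\in U_k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:moments} and Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\sum_{h\in L_k}Z_h\ge|L_k|z_k/2\quad\text{except with probability at most }4C_1/|L_k|.
\end{equation}
For $k=K$ this proves the first claim, because $z_K$ is at least a positive power of $n$ and $y_{k_1+1}=n^{o(1)}$.

Let $k_0\le k\le k_1$, so that $|L_k|\ge u_kw_k$. By Markov's inequality, $\sum_hZ_h^2\le C_1k^2|L_k|z_k^2$ except with probability at most $k^{-2}$. Call $h$ \emph{rich} if $Z_h\ge z_k/4$. Under \eqref{eq:cheb}, the rich half-edges contribute at least $|L_k|z_k/4$ to the sum. By Cauchy--Schwarz, they then form a fraction at least $\delta_k=1/(16C_1k^2)$ of $L_k$.

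Condition on the number of rich half-edges, assumed to be at least $\delta_k|L_k|$. They form a uniform subset of $L_k$. Call a relay \emph{good} if at least a fraction $\delta_k/4$ of its in half-edges are rich, and the same holds for its out half-edges. Each of these two fractions has mean at least $\delta_k/2$, even given the other, since $w_k\le\delta_k|L_k|/2$ for large $n$. A relay is therefore good with probability at least $(\delta_k/4)^2$.

Goodness of two different relays is nonpositively correlated, because sampling without replacement is negatively associated~\cite{jp}. By Chebyshev's inequality, at least $\delta_k^2u_k/64$ relays are good, except with probability $n^{-1+o(1)}$. A good relay has $|\In(v)|,|\Out(v)|\ge\delta_kw_kz_k/16$. Summing the failure probabilities over $k$ completes the proof.
\end{proof}

The half-edges of $L_0$ are still unrevealed. We use them to connect consecutive families.

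\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Condition on all revealed edges and their states, and assume the conclusion of Lemma~\ref{lem:good}. Put $U_{k_1+1}=\{s\}$. Say that $v\in U_{k+1}$ \emph{feeds} $v'\in U_k$ if an open edge joins $\Out(v)$ to $\In(v')$. By Step 4, there is then an open increasing path from $v$ to $v'$. When $v=s$, this path starts at a node holding a half-edge of $L_K$.

For disjoint $O,I\subseteq L_0$, the probability that no open edge joins them is at most $\exp(-p|O||I|/8m)$. To see this, suppose $|O|\le|I|$ and pair unrevealed half-edges of $O$ one at a time, for $\lceil|O|/2\rceil$ steps. Before each step at least $|I|/2$ half-edges of $I$ remain, so the step gives an open edge to $I$ with probability at least $p|I|/4m$.

Let $X\subseteq U_{k+1}$ and $Y\subseteq U_k$ with $|Y|\ge a_k$. By \eqref{eq:gain}, the probability that no member of $X$ feeds a member of $Y$ is at most
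\begin{equation}\label{eq:link}
\exp\Big(-\frac{p|X|\,y_{k+1}\,a_k\,y_k}{8m}\Big)\le\exp\big(-ck^{-8}g^{3k}|X|\big)\le\exp\big(-g^{2k}|X|\big),
\end{equation}
provided that $k_0$ is large.

Define $x_{k_1+1}=1$ and $x_k=\min(\lfloor g^k\rfloor x_{k+1},a_k)$. The product of $\lfloor g^k\rfloor$ over $k_1/2\le k\le k_1$ is $\exp(\Omega(K^{4/3}))$, which exceeds $n$. So $x_k=a_k$ for some $k\ge k_1/2$. The equality then persists for all smaller $k$, because $a_k/a_{k+1}\le C\le\lfloor g^{k_0}\rfloor$.

We claim that w.h.p., for every $k$, every $X\subseteq U_{k+1}$ of size $x_{k+1}$ feeds at least $x_k$ members of $U_k$. If this fails, then some such $X$ feeds no member of a set $Y$ with $|U_k\setminus Y|=x_k$, and this $Y$ has $|Y|\ge a_k$. We count the pairs $(X,Y)$.
\begin{itemize}
\item[$\cdot$] If $k\ge k_1/2$, there are at most $n^{x_{k+1}+x_k}\le\exp(2g^kx_{k+1}\log n)$ pairs, and $\log n=o(g^k)$.
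\item[$\cdot$] If $k<k_1/2$, then $x_{k+1}=a_{k+1}=n^{1-o(1)}$, and there are at most $4^{a_{k+1}+a_k}\le\exp(Cx_{k+1})$ pairs.
\end{itemize}
In both cases \eqref{eq:link} bounds the failure probability by $\exp(-g^{2k}x_{k+1}/2)\le1/n$. This proves the claim.

Let $\mathcal A$ be the event that at least $a_{k_0}$ nodes can be reached by open increasing paths that start at nodes holding $L_K$ and use no edge revealed in Step 1. Applying the claim for $k=k_1,\dots,k_0$ shows that $\mathcal A$ occurs. With Lemmas~\ref{lem:explore} and~\ref{lem:good}, the probability that $s$ is in the largest component and $\mathcal A$ fails can thus be made arbitrarily small. By Markov's inequality and \eqref{eq:transfer}, we may choose $N,k_0,\rho$ so that, with probability at least $1-\eps$, the conditional probability of $\mathcal A$ given the pairing and the seed is at least $1/2$.

Finally, the nodes holding $L_K$ are joined to $s$ by increasing paths that use at most $N\rho$ edges in total, all revealed in Step 1. These edges are open independently of $\mathcal A$. The output order therefore satisfies
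\[
\sigma_\pi(s)\ge\tfrac12\,p^{N\rho}\,a_{k_0}=\Omega(n).\qedhere
\]
\end{proof}

\section{Comparison with the min-distance order}
In this section, we apply the results to specific networks. The first two rows of Table~\ref{tab} are models used in the experiments of~\cite{akl}.

\begin{table}[H]
\centering
\begin{tabular}{lccc}
\toprule
Network & $1/b$ & $p_*$ & Exponent of $\sac$ as $p\uparrow p_*$\\
\midrule
Random $3$-regular & $1/2$ & $1/\sqrt2\approx0.707$ & $1/2$\\
Erd\H{o}s--R\'enyi $G(n,3/n)$ & $1/3$ & $1/\sqrt3\approx0.577$ & $1/2$\\
Power law, $\tau=4$ & $1/b$ & $b^{-3/4}$ & $1/4$\\
\bottomrule
\end{tabular}
\caption{The percolation threshold and the threshold for acyclic subnetworks.}\label{tab}
\end{table}

On regular graphs, we can also show that the MDAS with random tie-breaking has no transition at $p_*$. It is thus worse than the relay order by a power of $n$ for every $p\in(p_*,1)$.

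\begin{thm}
Let $G$ be a random $d$-regular graph with $d\ge3$, let $1/b<p<1$, and let $\pi$ be the min-distance order with ties broken uniformly at random. Then $\sigma_\pi(s)=n^{1-\kappa+o(1)}$.
\end{thm}

\begin{proof}
The lower bound was proved above. Fix $\eps\in(0,1)$, and put $\ell=\lfloor(1-\eps)\log_bn\rfloor$ and $j=\lceil2/\eps\rceil$. A \emph{level} is the set of nodes at a given distance from $s$, and an edge is \emph{flat} if it lies within a level. Increasing paths never return to an earlier level.

We claim that w.h.p.\ no path from $s$ with nondecreasing levels uses $j$ flat edges within distance $\ell$. Stopped at its $j$-th flat edge, such a path has length at most $\ell+j$, so it is described by one of $O(n)$ sequences of half-edge choices. Fix one sequence, and reveal the pairing level by level, following that sequence first within each level. Each step is flat with conditional probability $O(b^\ell/n)=O(n^{-\eps})$. The sequence therefore gives such a path with probability $O((n^{-\eps}\log n)^j)=o(1/n)$, which proves the claim.

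It follows that the increasing paths from $s$ that stay within distance $\ell$ have length less than $\ell+j$. Their probabilities of being open sum to $O((pb)^\ell)=O(n^{1-\kappa})$.

W.h.p.\ the diameter of $G$ is at most $(1+\eps)\log_bn$~\cite{bdlv}. From a given node, the expected number of ways to step into the next level and continue increasingly within it is at most $\sum_{i\ge1}d^i/i!\le e^d$. The levels are ordered independently, so the remaining $O(\eps\log n)$ levels multiply the sum by at most $n^{O(\eps)}$ in expectation. Markov's inequality completes the proof.
\end{proof}

\noindent{\bf Remark.} The gain from the relay order is not visible to the recursion NB-LB. That recursion sets $\mathrm{LB}(s)=1$ and $\mathrm{LB}(v)=\sum_ip(1-(i-1)p)\,\mathrm{LB}(v_i)$, summing over at most $1+1/p$ in-neighbors $v_i$. The coefficients are nonnegative, and their sum is at most $\zeta=1-(1-p)^{1+1/p}<1$. Hence $\mathrm{LB}(v)\le\zeta^{\mathrm{dist}(s,v)}$ under every order. By \eqref{eq:first}, w.h.p.\ at most $n^{2/3}$ nodes lie within distance $\frac12\log_bn$ of $s$. So NB-LB returns at most $n^{1-c}$, for some $c=c(p,b)>0$, on every acyclic subnetwork.

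\section{Conclusion}
In this paper, we located the transmission probability at which a sparse random network first has an acyclic subnetwork of linear influence. Between $1/b$ and $p_*$, the min-distance order has the optimal exponent, so its polynomial loss is shared by every bound that passes to an acyclic subnetwork. Above $p_*$, the relay order removes that loss. The results are asymptotic, and the constant in Theorem~\ref{thm:main}(ii) is small, so we claim no numerical gain on networks of moderate size. We have not treated the critical point $p=p_*$ or exponents $\tau\le3$. It would also be interesting to find a one-pass recursion that certifies linear influence on the relay order for all $p>p_*$.

\end{document}
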